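# Parametric Hybrid Automata: The Limits of Mean Value Instantiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine limits of a method of Sofronie-Stokkermans which generates constraints on the parameters of hybrid automata by replacing a differential equation with finitely many instances of the mean value theorem. We consider autonomous polynomial differential equations and allow instantiation with arbitrarily nested arithmetical terms. For a solution on a bounded time interval, inside a compact mode invariant and with no affine coordinate, we prove a dichotomy. Determining its final value up to $\varepsilon$ takes $\Theta(1/\varepsilon)$ instances if every coordinate is convex or concave, and $\Theta(\log(1/\varepsilon))$ instances otherwise. The lower bounds use Brouwer's fixed point theorem. For flows of unbounded duration, in a compact invariant with a nonsingular interior equilibrium, we characterize the pairs of compact sets for which some instantiation proves unreachability. We apply the results to a temperature controller.

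## 1 Introduction

Deductive methods for hybrid automata have to turn statements about flows into formulae which a decision procedure can handle. For linear hybrid automata nothing is lost by looking only at the two ends of a flow [4]. For non-linear flows, Sofronie-Stokkermans [12], [13, Section 5.2] describes the flow by the mean value theorem, takes finitely many instances, and eliminates the symbols which are not parameters. This yields a sufficient condition for invariance [13, Theorem 18]. The choice of instances is left to the user, and the loss of precision in [13, Example 15] is attributed to incomplete instantiation. We ask what the best possible choice achieves.

The difficulty is that instances need not be taken at fixed times. A term can contain the unknown function, as well as the intermediate points (*witnesses*) supplied by earlier instances. It can therefore inspect a spurious counterexample and move towards the place where the differential equation is violated. Our lower bounds cover all such terms, of any size. For autonomous polynomial equations we prove the following.

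- **Unbounded duration.** Suppose that the mode invariant has a nonsingular equilibrium in its interior. Then no instantiation excludes a flow from a state which can stay in the mode forever to a state which can have been in the mode forever. For compact invariants and compact sets of states this is the only obstacle (Theorem 2).
- **Bounded duration.** Fix a solution in a compact invariant, with no affine coordinate. Precision $\varepsilon$ costs $\Theta(1/\varepsilon)$ instances if no coordinate has an inflection point, and $\Theta(\log(1/\varepsilon))$ if one does (Theorem 3). In the first case, some polynomial inductive invariants need a number of instances exponential in their degree (Theorem 11).
- **An exact optimum.** For a heater with constant parameters, and with monotonicity of the temperature as an additional axiom, the best constraint obtainable from $N$ instances is the one given by Euler's method, for all $N$ above an explicit threshold (Theorem 7).

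The later accounts of constraint generation [7, 14] concentrate on linear flows, and we know of no earlier lower bounds for the mean value method. Complete calculi for differential equations exist [9, 10], but they use stronger principles. The number of instances in a refutation is a classical measure in proof theory [3, 15]. Here we study it modulo real arithmetic.

**Structure of the paper.** Section 2 defines instantiations. Section 3 treats flows of unbounded duration, and Section 4 flows of bounded duration. Section 5 contains conclusions and credits the ideas which we borrow.

### 1.1 Idea

**Example 1.** The normal mode of the temperature controller in [13, Example 15] has flow $\dot x=-k(x-f)$ and invariant $T_m\le x$. Let $k>0$ and $T_m<T_M$, and let the outside temperature $f$ be constant. The formula $T_m\le x\le T_M$ is preserved by flows iff $f\le T_M$. One instance of the mean value theorem proves preservation if $f\le T_m$. We show that no instantiation proves it for any $f>T_m$.

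**Example 2.** The heating mode has flow $\dot x=k(g-x)$. Starting from $x_0<g$, the temperature stays at most $T_M$ for $D$ time units iff
$$(g-x_0)\,e^{-kD}\ge g-T_M .$$
Instantiation on a uniform grid with $N$ cells replaces $e^{-kD}$ by $(1-kD/N)^N$. To show that $N$ instances cannot do better, we let the temperature run slightly too fast, except just after the left endpoints of the instances. These endpoints depend in turn on the temperature. Brouwer's theorem resolves the circularity.

**Example 3.** Consider $\dot x=x(1-x)$ with invariant $0\le x\le 1$ on the time interval $[0,1]$. If $x(0)=3/5$, the solution is concave, and determining $x(1)$ up to $\varepsilon$ takes $\Theta(1/\varepsilon)$ instances. If $x(0)=2/5$, it takes $\Theta(\log(1/\varepsilon))$. The second solution passes through $1/2$, where its slope is maximal. A witness for an interval of fixed length cannot be close to that moment, so it has to lie clearly on one side of it. We use this forced choice to perform binary search.

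## 2 Instantiations of the mean value theorem

### 2.1 Preliminaries

A *mode* consists of an equation $\dot x=F(x)$, where $F:\mathbb R^n\to\mathbb R^n$ is polynomial, and an invariant $K\subseteq\mathbb R^n$. A *flow* is a solution $x:[t_0,t_1]\to K$ with $t_0\le t_1$. Every flow satisfies, for $j=1,\dots,n$,
$$\forall s,s'\,\big(t_0\le s<s'\le t_1\to\exists c\,(s\le c\le s'\wedge x_j(s')-x_j(s)=(s'-s)F_j(x(c)))\big).$$
Only the case $n=1$ is spelled out in [13]. For $n>1$ we use one witness per coordinate.

If $K$ is compact, these formulae lose no information. They force a function with values in $K$ to be Lipschitz, and then to solve the equation. In that case all loss of precision is due to instantiation.

### 2.2 Instantiations and their models

*Terms* are built from rational numerals and constants using $+$, $\cdot$ and the unary symbols $x_1,\dots,x_n$. The constants are $t_0$, $t_1$, the parameters and the witnesses.

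**Definition 1.** An *instantiation of length $N$* is a sequence of pairs of terms $(s_i,s_i')$, $1\le i\le N$. The $i$-th pair introduces new constants $c_{i1},\dots,c_{in}$, its *witnesses*, which may occur in later pairs. It stands for the *instance*
$$t_0\le s_i<s_i'\le t_1\ \to\ \bigwedge_{j=1}^n\big(s_i\le c_{ij}\le s_i'\ \wedge\ x_j(s_i')-x_j(s_i)=(s_i'-s_i)F_j(x(c_{ij}))\big).$$

**Definition 2.** Fix the values of the parameters. A *model* of an instantiation consists of reals $t_0\le t_1$, values of the witnesses, and an arbitrary function $x:\mathbb R\to\mathbb R^n$ with $x([t_0,t_1])\subseteq K$, such that all instances are true. The instantiation *proves* a property if the property holds in all its models.

We do not count instances of the mode invariant; only those at the finitely many arguments of $x$ matter. Every flow extends to a model of every instantiation. A constraint obtained by eliminating $x$ as in [13] can hold only for parameter values at which the instantiation proves the desired property. Our negative results therefore apply to all such constraints.

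Our upper bounds use only the terms just defined. Our lower bounds remain true if terms may also contain arbitrary continuous operations $\mathbb R^m\to\mathbb R$, such as $\min$, $\max$ or $\exp$.

### 2.3 Basic estimates

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $y_+$ for $\max(y,0)$. If $K$ is compact, we fix a closed ball $B$ containing $K$ in its interior, a bound $M$ for $|F|$ on $B$, and a Lipschitz constant $L$ for $F$ on $B$. The letter $C$ denotes positive constants which depend only on the mode and on the flow under consideration.

Let $\mathsf{Step}(s,s')$ consist of the pair $(s,s')$, with witnesses $c_1,\dots,c_n$, followed by the pairs $(s,c_j)$. Let $\mathsf{Grid}_m(s)$ consist of $\mathsf{Step}(is/m,(i+1)s/m)$ for $0\le i<m$.

**Lemma 1.** *Let $K$ be compact.*

*(a) In every model of $\mathsf{Step}(s,s')$ with $t_0\le s\le s'\le t_1$ we have, for $h=s'-s$,*
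$$|x(s')-x(s)|\le Ch,\qquad |x(s')-x(s)-hF(x(s))|\le Ch^2 .$$

*(b) Let $\gamma:[0,D]\to K$ be a flow. In every model of $\mathsf{Grid}_m(s)$ with $t_0=0$, $t_1=D$, $x(0)=\gamma(0)$ and $0\le s\le D$ we have $|x(s)-\gamma(s)|\le C/m$.*

*Proof:* (a) The case $h=0$ is trivial. Otherwise the instance for $(s,s')$ gives $|x_j(s')-x_j(s)|\le Mh$. In the same way, the instance for $(s,c_j)$ gives $|x(c_j)-x(s)|\le Ch$. Hence $|F_j(x(c_j))-F_j(x(s))|\le Ch$, which yields the second estimate.

(b) The flow $\gamma$ also satisfies the estimates in (a). With $h=s/m$, the errors $\delta_i=|x(ih)-\gamma(ih)|$ therefore satisfy $\delta_0=0$ and $\delta_{i+1}\le(1+Lh)\delta_i+Ch^2$. Thus $\delta_m\le Ce^{LD}D^2/m$. $\Box$

## 3 Flows of unbounded duration

Let $\varphi_t(\xi)$ be the value at time $t$ of the solution which starts in $\xi$. Let $K^+$ be the set of all $\xi$ such that $\varphi_t(\xi)$ exists and lies in $K$ for all $t\ge0$. Define $K^-$ in the same way for $t\le0$.

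**Assumption 1:** There is an interior point $z$ of $K$ with $F(z)=0$ and $\nabla F_j(z)\ne0$ for all $j$.

This holds in particular if $K$ has an interior equilibrium with nonsingular Jacobian.

**Theorem 2.** *Under Assumption 1 we have:*

*(a) If $\xi_0\in K^+$ and $\xi_1\in K^-$, then every instantiation has a model with $x(t_0)=\xi_0$ and $x(t_1)=\xi_1$. This holds even if terms may contain discontinuous operations.*

*(b) Let $K$ and $S_0,S_1\subseteq K$ be compact. Some instantiation proves $\neg(x(t_0)\in S_0\wedge x(t_1)\in S_1)$ iff both of the following hold:*

- *no flow leads from $S_0$ to $S_1$;*
- *$S_0\cap K^+=\emptyset$ or $S_1\cap K^-=\emptyset$.*

*Proof:* (a) We work in an ultrapower ${}^*\mathbb R$ by a nonprincipal ultrafilter on $\mathbb N$, to which all real functions and sets extend. A *galaxy* is a class of elements at finite distance from each other. Between any two galaxies there are infinitely many others.

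Let $t_0=0$ and let $t_1$ be positive and infinite. We define $x$ one galaxy at a time. On the galaxy of $0$ let $x(t)=\varphi_{\max(t,0)}(\xi_0)$. On the galaxy of $t_1$ let $x(t)=\varphi_{\min(t-t_1,0)}(\xi_1)$. We maintain three properties:

- $x$ is defined on finitely many galaxies;
- its values are finite and lie in ${}^*K$;
- on the part of each such galaxy inside $[t_0,t_1]$, it follows one solution of the equation.

We process the pairs $(s,s')$ in order, evaluating $s$, $s'$, $x(s)$ and $x(s')$. Whenever this requires $x$ on a new galaxy, we set $x=z$ there. If the premise of the instance is false, we give its witnesses the value $0$. If it is true and $s,s'$ lie in one galaxy, the mean value theorem, transferred to ${}^*\mathbb R$, supplies the witnesses.

In the remaining case $s'-s$ is infinite, so each quotient $\sigma_j=(x_j(s')-x_j(s))/(s'-s)$ is infinitesimal. On the line through $z$ in direction $\nabla F_j(z)$, the function $F_j$ has a continuous local inverse. Hence there is $\zeta_j$ infinitesimally close to $z$ with $F_j(\zeta_j)=\sigma_j$.

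For each $j$, choose $c_j$ in an unused galaxy between $s$ and $s'$, and put $x(t)=\varphi_{t-c_j}(\zeta_j)$ on that galaxy. The map $\varphi$ is continuous on an open set containing $\mathbb R\times\{z\}$. These values therefore exist and are infinitesimally close to $z$, so they lie in ${}^*K$. The instance is now true, and the three properties persist.

In the end only finitely many arguments and values of $x$ have been used. The requirements on them form an existential sentence: the instances, the invariant, the conditions at $t_0$ and $t_1$, and equal values at equal arguments. By Łoś's theorem this sentence holds in $\mathbb R$. Setting $x=z$ at all other arguments gives a model.

(b) Both conditions are necessary, because flows give models and by (a). For the converse, let $I_m$ consist of $\mathsf{Step}(s,s')$ for all $s,s'$ among the terms $t_0+i/m$ and $t_1-i/m$, $0\le i\le m^2$. Suppose that every $I_m$ has a model with $x(t_0)\in S_0$ and $x(t_1)\in S_1$. Along a subsequence, the durations $t_1-t_0$ converge to some $D\in[0,\infty]$.

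Consider the polygons through the points $(i/m,\,x(t_0+i/m))$ with $i/m\le\min(m,t_1-t_0)$, continued as constants. By Lemma 1(a) they have a common Lipschitz constant. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a curve in $K$ which starts in $S_0$. Summing the second estimate of Lemma 1(a) shows that this curve satisfies the integral form of the equation up to time $D$.

If $D<\infty$, the last grid point is eventually within $1/m$ of $t_1$. The first estimate then shows that the curve is in $S_1$ at time $D$, so a flow leads from $S_0$ to $S_1$. If $D=\infty$, the curve starts in $S_0\cap K^+$. The same argument, run backwards from $t_1$, gives a point of $S_1\cap K^-$. In both cases one of the two conditions fails. $\Box$

**Example 4.** We prove the claims about instantiation in Example 1. If $f\le T_m$, then $F\le0$ on $K=[T_m,\infty)$, and the single pair $(t_0,t_1)$ proves $T_m\le x(t_1)\le x(t_0)$.

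If $f>T_m$, Assumption 1 holds with $z=f$. We have $T_m\in K^+$ and $\max(f,T_M)+1\in K^-$. By Theorem 2(a), every instantiation has a model which starts in $[T_m,T_M]$ and ends outside it. Thus every constraint generated by eliminating $x$ rejects all constant outside temperatures in $(T_m,T_M]$, although they are safe.

The failure also occurs with compact invariants. For $\dot x=x-x^3$ on $[-2,2]$, the formula $x\le-1/2$ is preserved by flows. No instantiation proves this, since $-1\in K^+$ and $1\in K^-$.

## 4 Flows of bounded duration

**Assumption 2:** $K$ is compact, $D>0$ is rational, and $\gamma:[0,D]\to K$ is a flow none of whose coordinates is an affine function of time.

For $n=1$, the last condition only excludes constant $F$ and flows which rest at an equilibrium.

The *error* of an instantiation is the supremum of $|x(D)-\gamma(D)|$ over its models with
$$t_0=0,\qquad t_1=D,\qquad x(0)=\gamma(0).\tag{1}$$
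Let $N(\varepsilon)$ be the least length of an instantiation with error at most $\varepsilon$.

**Theorem 3.** *Under Assumption 2, as $\varepsilon\to0$:*

*(a) if every coordinate of $\gamma$ is convex or concave on $[0,D]$, then $N(\varepsilon)=\Theta(1/\varepsilon)$;*

*(b) otherwise, $N(\varepsilon)=\Theta(\log(1/\varepsilon))$.*

*The implied constants depend on the mode and on $\gamma$.*

We prove both lower bounds in Section 4.1, and complete the two cases in Sections 4.2 and 4.3.

### 4.1 Constructing models as fixed points

Flows are analytic. If $\gamma_j$ is not affine, the domain of $\gamma$ is therefore covered by finitely many maximal closed intervals on which $\dot\gamma_j$ is strictly monotone. We call them the *pieces* of coordinate $j$. A *choice* selects one piece for each coordinate. Let $d$ be the number of choices, and put
$$\nu=1+d+\dots+d^{N-1}.$$
We have $d=1$, and hence $\nu=N$, exactly in case (a) of Theorem 3.

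Our models follow the curve $\gamma$ at a wrong speed. The next lemma shows that it is enough to defeat instances whose left endpoints are known in advance, provided that this is done continuously.

**Lemma 4.** *Let $\gamma:[0,D']\to K$ be a flow with no affine coordinate, let $D>0$ and $N\ge1$, and define $\nu$ as above. For $a\in[0,D]^\nu$ let $u_a:[0,D]\to[0,D']$ be strictly increasing, with $u_a(t)$ jointly continuous in $(a,t)$. Suppose that for every $a$, every entry $\alpha$ of $a$, every $\beta\in(\alpha,D]$ and every $j$ there is $c\in[\alpha,\beta]$ with*
$$\gamma_j(u_a(\beta))-\gamma_j(u_a(\alpha))=(\beta-\alpha)\,\dot\gamma_j(u_a(c)).\tag{2}$$
*Then every instantiation of length $N$ has a model with $t_0=0$, $t_1=D$ and $x=\gamma\circ u_a$ on $[0,D]$, for some $a$.*

*Proof:* Let $[t]$ be the point of $[0,D]$ nearest to $t$, and let $x^a(t)=\gamma(u_a([t]))$. Since $F_j(x^a(c))=\dot\gamma_j(u_a(c))$ on $[0,D]$, equation (2) says that $c$ is a correct witness.

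For a piece $J$ of coordinate $j$ we define a *candidate witness* $c^J(a,s,s')$. Put $\alpha=[s]$ and $\beta=[s']$. If $\alpha\ge\beta$, let $c^J=\alpha$. Otherwise:

1. let $\sigma$ be the difference quotient of $x^a_j$ on $[\alpha,\beta]$;
2. let $w\in J$ minimize $|\dot\gamma_j(w)-\sigma|$;
3. let $c^J\in[\alpha,\beta]$ minimize $|u_a(c^J)-w|$.

Both minimizers are unique by strict monotonicity. They therefore depend continuously on $(a,s,s')$ where $\alpha<\beta$. Since always $\alpha\le c^J\le\max(\alpha,\beta)$, the candidate is continuous everywhere. Moreover, if (2) has a solution $c$ with $u_a(c)\in J$, then $w=u_a(c)$ and $c^J=c$.

Fix $i\le N$ and a sequence of $i-1$ choices. Interpret $x$ by $x^a$, and the witnesses of the first $i-1$ instances by the candidates for these choices. Then $[s_i]$ is a continuous function of $a$. There are $\nu$ such functions in all, and together they form a continuous map of $[0,D]^\nu$ into itself. By Brouwer's theorem this map has a fixed point $a$.

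For this $a$ we make the choices one after the other. Suppose that the first $i-1$ have been made. If the premise of the $i$-th instance is false, any choice will do. Otherwise $s_i$ is an entry of $a$, so (2) provides a correct witness $c$ for each coordinate. We choose a piece containing $u_a(c)$. The candidates are then these correct witnesses, and the instance is true. $\Box$

**Lemma 5.** *Let $W=[p,q]\subseteq[0,D]$ and $0<r<|W|/\nu$. There are functions $E_a:[0,D]\to\mathbb R$, for $a\in[0,D]^\nu$, jointly continuous in $(a,t)$, such that:*

*(i) $E_a$ is nondecreasing and $1$-Lipschitz, vanishes on $[0,p]$, and $E_a(D)=|W|-\nu r$;*

*(ii) if $\alpha$ is an entry of $a$ and $\alpha<\beta\le D$, then $E_a(\beta)-E_a(\alpha)\le(\ell-r)_+$, where $\ell=|[\alpha,\beta]\cap W|$.*

*Proof:* For each entry $\alpha$ of $a$, remove from $W$ the interval of length $r$ which begins at $\max(\alpha,p)$. Let $Z_a$ be the remaining set, and put
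$$E_a(t)=\min\big(|Z_a\cap[0,t]|,\ |W|-\nu r\big).$$
Moving one entry by $\delta$ changes $Z_a$ by a set of measure at most $2\delta$, which gives continuity. Property (i) holds because $Z_a\subseteq W$ and $|Z_a|\ge|W|-\nu r$. Property (ii) holds because $[\alpha,\beta]\cap W$, if nonempty, begins at $\max(\alpha,p)$. $\Box$

**Theorem 6.** *Under Assumption 2, every instantiation of length $N\ge1$ has error at least*
$$\frac{1}{C\,(1+d+\dots+d^{N-1})}.$$

*Proof:* Choose an interval $W\subseteq[0,D]$ of positive length and $\kappa>0$ such that $|\ddot\gamma_j|\ge\kappa$ on $W$ for all $j$. Since $\gamma$ is a nonconstant solution of an autonomous equation, $\dot\gamma(D)\ne0$. Fix $0<\lambda\le\min(\kappa/M,\,1/|W|)$ so small that
$$|\gamma(D-s)-\gamma(D)|\ge s\,|\dot\gamma(D)|/2\qquad\text{for }0\le s\le\lambda|W|^2/4.\tag{3}$$
Apply Lemma 5 with $r=|W|/(2\nu)$, and put $u_a(t)=t-\lambda rE_a(t)$. Then $u_a(0)=0$, $1/2\le\dot u_a\le1$ almost everywhere, and $u_a(W)\subseteq W$.

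We check (2). Let $\alpha,\beta,\ell$ be as in Lemma 5(ii), and let $v=\dot\gamma_j\circ u_a$ on $[\alpha,\beta]$. The left side of (2) is $\int_\alpha^\beta v\,\dot u_a$. It differs from $\int_\alpha^\beta v$ by at most
$$M\lambda r(\ell-r)_+\le\kappa\ell^2/4 .$$
On $[\alpha,\beta]\cap W$ the function $v$ is monotone, with $|\dot v|\ge\kappa/2$ almost everywhere. Therefore
$$\int_\alpha^\beta(v-\min v)\ge\kappa\ell^2/4,\qquad\int_\alpha^\beta(\max v-v)\ge\kappa\ell^2/4 .$$
So the left side of (2) lies between $(\beta-\alpha)\min v$ and $(\beta-\alpha)\max v$. The intermediate value theorem gives $c$.

By Lemma 4, every instantiation of length $N$ has a model satisfying (1) with $x(D)=\gamma\big(D-\lambda|W|^2/(4\nu)\big)$. The claim follows from (3). $\Box$

**Comment.** Continuity of the operations cannot be dropped. An if-then-else term can select a cell of a fine grid on which the estimates of Lemma 1(a) fail, if there is one. A single $\mathsf{Step}$ on the selected cell then proves the estimates for all cells.

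### 4.2 Case 1: Every coordinate is convex or concave

Here $d=1$, so Theorem 6 gives $N(\varepsilon)=\Omega(1/\varepsilon)$. Lemma 1(b) gives $N(\varepsilon)=O(1/\varepsilon)$. This proves Theorem 3(a).

For the heating mode of [13, Example 12] with constant parameters, we can determine the optimum exactly.

**Theorem 7.** *Consider $\dot x=k(g-x)$ with invariant $[T_a,T_b]$, where $k>0$ and $T_a\le x_0<T_M<T_b<g$. Let $0<kD<N$. Let $\mathsf{Safe}$ be the property*
$$t_0=0\ \wedge\ t_1\le D\ \wedge\ x(0)=x_0\ \to\ x(t_1)\le T_M,$$
*and let $\Gamma_N$ be the constraint $(g-x_0)(1-kD/N)^N\ge g-T_M$.*

*(a) There is an instantiation of length $2N$ which proves $\mathsf{Safe}$ whenever $\Gamma_N$ holds. Length $N$ suffices if $x$ is assumed to be nondecreasing.*

*(b) If $\Gamma_N$ fails, no instantiation of length $N$ proves $\mathsf{Safe}$, even if $x$ is assumed to be continuous and nondecreasing.*

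*Proof:* Put $y=g-x$.

(a) Let $h=t_1/N$ and take the pairs $(ih,(i+1)h)$ for $0\le i<N$, with witnesses $c_i$. We may assume $h>0$. We have $x(c_i)\ge x(ih)$, either by monotonicity or by the additional pair $(ih,c_i)$, since $F>0$ on the invariant. Hence
$$y((i+1)h)=y(ih)-kh\,y(c_i)\ge(1-kD/N)\,y(ih).$$
Under $\Gamma_N$ this yields $y(t_1)\ge g-T_M$.

(b) Let $\gamma$ be the solution starting in $x_0$. It reaches $T_M$ at a time $D^*$, and $T_b$ at a time $D'>D^*$. If $D>D^*$, an actual flow violates $\mathsf{Safe}$. So let $D\le D^*$.

The function $\psi(h)=-k^{-1}\ln(1-kh)-h$ is strictly convex on $[0,1/k)$, with $\psi(0)=\psi'(0)=0$. Its tangent at $D/N$ therefore has the form $\Lambda(h-r)$ with $\Lambda>0$ and $0<r<D/N$. Moreover $\Lambda(h-r)_+\le\psi(h)$. Apply Lemma 5 with $W=[0,D]$ and $\nu=N$, and put
$$u_a(t)=t+\min\big(\Lambda E_a(t),\,D'-D\big).$$

Let $x=\gamma\circ u_a$, let $\alpha$ be an entry of $a$, and let $\alpha<\beta\le D$. Put $h=\beta-\alpha$ and $\Delta=u_a(\beta)-u_a(\alpha)$. Then $y(\beta)=e^{-k\Delta}y(\alpha)$. By the intermediate value theorem, (2) follows from
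$$kh\,y(\beta)\le y(\alpha)-y(\beta)\le kh\,y(\alpha).$$
The first inequality says $e^{k\Delta}\ge1+kh$, and holds because $\Delta\ge h$. The second says $e^{-k\Delta}\ge1-kh$. It is trivial for $kh\ge1$, and otherwise follows from $\Delta\le h+\Lambda(h-r)_+\le h+\psi(h)$. So Lemma 4 applies.

Finally,
$$D+\Lambda E_a(D)=D+N\psi(D/N)=-\tfrac Nk\ln(1-kD/N)>D^*,$$
where the inequality is the negation of $\Gamma_N$. Thus $u_a(D)>D^*$, and the model has $x(D)>T_M$. $\Box$

### 4.3 Case 2: Some coordinate has an inflection point

We first turn an inflection point into an approximate sign test. For inputs close to $0$ the test may give either answer, but it cannot give an intermediate one.

**Lemma 8.** *Let Assumption 2 hold, and suppose that some $\dot\gamma_j$ is not monotone. For every term $y$ and every $0<\delta<1/2$ there are a sequence of at most $C$ instances and a term $b$ with the following property. In every model satisfying (1) and $|y|\le1$:*

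- *$b\in[0,\delta]\cup[1-\delta,1]$;*
- *$y\ge\delta$ implies $b\ge1-\delta$, and $y\le-\delta$ implies $b\le\delta$.*

*With shared subterms, the construction adds $O(\log(1/\delta))$ operations to $y$.*

*Proof:* The analytic function $v=\dot\gamma_j$ has a strict local extremum at some $t^*\in(0,D)$. We treat a maximum; a minimum is symmetric. We fix the following data, independently of $y$ and $\delta$.

- A rational $h>0$ such that $U=[t^*-6h,t^*+6h]\subseteq[0,D]$ and $v<v(t^*)$ on $U\setminus\{t^*\}$.
- A number $\eta>0$ such that the mean of $v$ on every subinterval of $U$ of length $2h$ is at most $v(t^*)-2\eta$. It exists by compactness.
- A number $0<\rho<h$ such that $v(t)>v(t^*)-\eta$ whenever $|t-t^*|\le2\rho$.
- A rational $p$ with $|p-t^*|\le\rho$.

The polynomial $A(y)=(3y-y^3)/2$ is an odd increasing map of $[-1,1]$ onto itself. It satisfies $A(y)\ge\frac{11}8y$ on $[0,\frac12]$, and $1-A(y)\le\frac58(1-y)$ on $[\frac12,1]$. Hence an iterate $A_\delta$ of order $O(\log(1/\delta))$ maps $[\min(\delta,\rho/(5h)),1]$ into $[1-\delta,1]$.

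Take the pair
$$s=p+4hA_\delta(y)-h,\qquad s'=s+2h,$$
and let $c$ be its $j$-th witness. Then $c\in[s,s']\subseteq[p-5h,p+5h]\subseteq U$. Add $\mathsf{Grid}_m(s)$, $\mathsf{Grid}_m(s')$ and $\mathsf{Grid}_m(c)$. By Lemma 1(b), for a sufficiently large constant $m$, the equation $x_j(s')-x_j(s)=2hF_j(x(c))$ implies
$$\Big|v(c)-\frac{\gamma_j(s')-\gamma_j(s)}{2h}\Big|\le\eta .$$
Thus $v(c)\le v(t^*)-\eta$. It follows that $|c-t^*|>2\rho$, and so $|c-p|>\rho$.

If $y\ge\delta$, then $A_\delta(y)\ge1/2$ and $c\ge s\ge p+h$. Likewise, $y\le-\delta$ implies $c\le p-h$. The term
$$b=\tfrac12\Big(1+A_\delta\Big(\frac{c-p}{5h}\Big)\Big)$$
therefore has the required properties. $\Box$

Next we construct a term which measures the distance between $x$ and $\gamma$ and can hardly grow along a short step. We use Bernstein's theorem [16, Chapter 8]: a function analytic near a compact interval can be approximated uniformly on it, within $\delta$, by a polynomial of degree $O(\log(1/\delta))$.

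**Lemma 9.** *Under Assumption 2 there is a rational $C_0>0$ with the following property. For all sufficiently large integers $R$, and $\delta=2^{-R}$, there is a rational polynomial $V(t,\xi)\ge0$ on $[0,D]\times K$, of degree $O(R)$ and computable with $O(R)$ operations, such that:*

*(i) $V(0,\gamma(0))\le\delta$, and $|\xi-\gamma(D)|\le\sqrt{V(D,\xi)}+\delta$ for all $\xi\in K$;*

*(ii) for $e(s)=V(s,x(s))$ and $h=s'-s$, every model of $\mathsf{Step}(s,s')$ with $0\le t_0\le s\le s'\le t_1\le D$ satisfies*
$$|e(s')-e(s)|\le C_0h,\qquad e(s')-e(s)\le C_0(\delta+h)h .$$

*Proof:* Approximating $\ddot\gamma$ and integrating twice, we obtain a rational polynomial curve $P$ of degree $O(R)$ such that $P,\dot P,\ddot P$ are within $\delta$ of $\gamma,\dot\gamma,\ddot\gamma$ on $[0,D]$. For large $R$ it lies in $B$.

Fix an integer $\mu\ge4LD$ and let $\omega(t)=(2-t/D)^\mu$. Then $\dot\omega\le-2L\omega$ on $[0,D]$, and $\omega(D)=1$. Put
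$$V(t,\xi)=\omega(t)\,|\xi-P(t)|^2 .$$
Property (i) holds for $R\ge\mu$. On $[0,D]\times B$ we have
$$\partial_tV+\nabla_\xi V\cdot F(\xi)\le(\dot\omega+2L\omega)|\xi-P|^2+2\omega\,|\xi-P|\,|F(P)-\dot P|\le C\delta .$$
On this convex set, the first and second derivatives of $V$ are bounded independently of $R$. Taylor's formula and Lemma 1(a) now give (ii). $\Box$

**Theorem 10.** *Let Assumption 2 hold, and suppose that some coordinate of $\gamma$ is neither convex nor concave. As $\varepsilon\to0$, there are instantiations of length $O(\log(1/\varepsilon))$ and error at most $\varepsilon$. With shared subterms they contain $O(\log^2(1/\varepsilon))$ operations.*

*Proof:* Let $R$, $\delta$ and $e$ be as in Lemma 9, and let $h_i=2^{-i}D$. We construct terms $\tau_0=0,\tau_1,\dots,\tau_R$. Let $Q_i$ be the difference quotient of $e$ on $[\tau_i,\tau_i+h_i]$, and let $Q_i^-$ and $Q_i^+$ be the quotients on its left and right halves. These are terms, since the $h_i$ are rational. Round $i$, for $0\le i<R$, has three steps.

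**Step 1:** Apply Lemma 8 to $y_i=(Q_i^+-Q_i^-)/(2C_0)$, obtaining a term $b_i$.

**Step 2:** Put $\tau_{i+1}=\tau_i+b_ih_{i+1}$.

**Step 3:** Add $\mathsf{Step}(s,s')$ for all $s,s'$ among the five terms
$$\tau_i,\quad\tau_i+h_{i+1},\quad\tau_i+h_i,\quad\tau_{i+1},\quad\tau_{i+1}+h_{i+1}.$$

Each round uses $O(1)$ instances and $O(R)$ operations.

Consider a model satisfying (1), and suppose inductively that $[\tau_i,\tau_i+h_i]\subseteq[0,D]$. Lemma 9(ii) gives $|Q_i^\pm|\le C_0$. So $|y_i|\le1$, and Lemma 8 applies. In particular $0\le b_i\le1$, and the next interval is contained in the present one.

Suppose that $b_i\ge1-\delta$. Then $y_i>-\delta$. Since $Q_i$ is the mean of $Q_i^-$ and $Q_i^+$,
$$Q_i^+=Q_i+C_0y_i\ge Q_i-C_0\delta .$$
The endpoints of the next interval are within $\delta h_{i+1}$ of those of the right half. By the first estimate in Lemma 9(ii), $Q_{i+1}\ge Q_i^+-2C_0\delta$. The case $b_i\le\delta$ is symmetric, with the left half. In both cases
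$$Q_{i+1}\ge Q_i-3C_0\delta .$$

The second estimate in Lemma 9(ii), applied to the last interval, gives $Q_R\le C_0(1+D)\delta$. Hence $Q_0\le CR\delta$, and $e(D)=e(0)+DQ_0\le CR\delta$. By Lemma 9(i) the error is at most $C\sqrt{R\,2^{-R}}$. This is at most $\varepsilon$ for some $R=O(\log(1/\varepsilon))$. $\Box$

In the present case $d\ge2$ and $\nu\le d^N$, so Theorem 6 gives $N(\varepsilon)=\Omega(\log(1/\varepsilon))$. This completes the proof of Theorem 3.

**Example 5.** For $\dot x=1-x$ with $x(0)=0$ and invariant $[0,1]$, determining $x(1)$ up to $\varepsilon$ takes $\Theta(1/\varepsilon)$ instances. Now add a second variable with $\dot y=y(1-y)$, $y(0)=2/5$ and $0\le y\le1$. It has no influence on $x$, but it has an inflection point at time $\ln(3/2)$. By Theorem 10, $O(\log(1/\varepsilon))$ instances now determine $x(1)$ up to $\varepsilon$.

### 4.4 Invariant checking

The lower bound carries over to inductive invariants which mention time.

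**Theorem 11.** *Let Assumption 2 hold, and let every coordinate of $\gamma$ be convex or concave. For all large $R$ there is a polynomial inequality $\Phi_R(t,x)$ of degree $O(R)$ which is preserved by all flows with $0\le t_0\le t_1\le D$. Its preservation can be proved by instantiation, and the least length of such a proof is $2^{\Theta(R)}$.*

*Proof:* With the notation of Lemma 9, let $\Phi_R$ be $V(t,x)\le\delta(1+2C_0t)$. Divide $[t_0,t_1]$ into $\lceil D/\delta\rceil$ equal cells and take a $\mathsf{Step}$ on each. Lemma 9(ii) gives $e(t_1)-e(t_0)\le2C_0\delta(t_1-t_0)$. This proves preservation with $O(2^R)$ instances.

Conversely, $\Phi_R(0,\gamma(0))$ holds, and $\Phi_R(D,\xi)$ implies $|\xi-\gamma(D)|\le C\sqrt\delta$. An instantiation which proves preservation therefore has error at most $C\,2^{-R/2}$. By Theorem 6 its length is $\Omega(2^{R/2})$. $\Box$

## 5 Conclusions

We identified two limits of mean value instantiation for autonomous polynomial flows. In the presence of a nonsingular interior equilibrium, additional instances may be of no use at all. For a flow of bounded duration satisfying Assumption 2, every precision can be reached, and the cost is determined up to a constant factor by the presence of an inflection point.

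Several ingredients have precedents. Nonstandard time was used to analyze the power of program verification methods in [1]. Whether adaptively chosen sample points help is a basic question in information-based complexity [6]. That theory counts function evaluations, whereas our lower bounds allow arbitrarily many evaluations and count only instances. Topological obstructions to computing without case distinctions go back to Smale [11]. Continuous choices of mean value witnesses are studied in [5]. Lemma 8 implements the multi-valued comparison of computable analysis [2], and Theorem 10 adapts the classical bisection proof of the mean value inequality. Lemma 1(b) and the compactness argument in Theorem 2(b) are the usual arguments for Euler polygons.

Theorem 11 suggests changing the axioms rather than adding instances. Along a flow, the derivative of $V(t,x(t))$ is at most $C_0\delta$. A single application of the mean value theorem to this composite function therefore proves preservation of $\Phi_R$, as in the method of differential invariants [8].

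Our dichotomy does not cover clock variables or right-hand sides which depend explicitly on time. Finding the corresponding criterion for time-varying functional parameters remains open.
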